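\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{defi}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\inn{\mathrm{in}}
\def\out{\mathrm{out}}
\def\poly{\mathrm{poly}}
\def\df{\mathrm{def}}
\def\eps{\varepsilon}

\title{The Expressive Power of Cycles in Generative Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every generative flow on a finite graph is an acyclic flow plus cycles, and the cycles only lengthen trajectories. Stable losses and regularizers are designed to remove them. We ask whether a small model can do so. If the environment can only be simulated forward, the answer is no. We construct environments in which the uniform policy samples exactly and spends 99\% of its time in cycles, and in which every accurate sampler of subexponential cost spends essentially as long in cycles, whatever its architecture, memory or training. If parents can be listed, a sampler with memory removes all cycles at polynomial cost. If moves are reversible, an ordinary memoryless flow does so. It is obtained from a least-squares loss, and its sampling time is at most the geometric mean of those of the original flow and of its lightest subflow.
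\end{abstract}

\section{Introduction}

GFlowNets \citep{bengio} sample proportionally to a reward by following a flow on a directed acyclic graph. \citet{brunswic24} extended them to state spaces with cycles. They showed that a flow splits into a minimal part, which suffices to sample the target, and a $0$-flow, which circulates uselessly. They also showed that regularized stable losses select acyclic flows. \citet{morozov25,morozov26} went on to minimize the total flow.

In this theory the best flow is always acyclic, and cycles are a defect of training. However, the optimization runs over all functions on the edges. GFlowNets are meant for graphs that are too large to enumerate, where a flow is useful only if a small model computes it. Nothing in the decomposition says that the acyclic part of a simple flow is simple. This leaves a basic question open: \emph{can a small model always do without cycles, or do cycles add expressive power?}

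We show that they can add exponential power, and that the answer depends on the access one has to the reverse of a move (Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{Worst-case cost of removing cycles with a small sampling error.}\label{tab}
\begin{tabular}{lll}
\toprule
Environment & Samplers with memory & Memoryless policies\\
\midrule
Forward simulation only & exponential (Theorem~\ref{th:sep}) & exponential (Corollary~\ref{cor:amp})\\
Parents can be listed & polynomial (Theorem~\ref{th:tree}) & open\\
Moves are reversible & polynomial (Theorem~\ref{th:tree}) & polynomial (Corollary~\ref{cor:rev})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Contributions \& Outline of the Paper}
1) Section~\ref{sec:sep} proves an unconditional exponential separation between cyclic and acyclic sampling in black-box environments. It holds even if the sampler is given a step counter or its whole history.
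2) Section~\ref{sec:parents} shows that, for samplers with memory, listing parents always removes the obstruction.
3) Section~\ref{sec:rev} removes cycles from memoryless flows with reversible moves, by means of a convex loss. The same result turns rapidly mixing annealed MCMC into an acyclic GFlowNet on the same graph.
Appendix~\ref{app:extra} shows that this removal cannot be made exact. Appendix~\ref{app:proofs} contains all proofs.

\section{Background: Flows, Models and Samplers}

\paragraph{Flows}
An \emph{environment} has a finite set $S^*$ of states, written as bit strings, and a set $E$ of labelled \emph{moves} between states. Loops and parallel moves are allowed. Some states are \emph{initial}, that is, joined to the source $s_0$, and one may stop at any state. The reward, normalized to a probability, is denoted by $\rho$.

An \emph{edgeflow} is a map $F:E\to\mathbb R_+$. We write $F_\inn(s)$ and $F_\out(s)$ for its sums over the moves entering and leaving $s$. Its \emph{mass} is $|F|=\sum_eF(e)$.

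\begin{defi}
An edgeflow $F$ is a flow from $\mu$ to $\rho$ if
\begin{equation}\label{eq:fm}
\mu+F_\inn=\rho+F_\out .
\end{equation}
It is a $0$-flow if $F_\inn=F_\out$, and acyclic if its support has no directed cycle. A $0$-subflow of $F$ is a $0$-flow $F_0\le F$.
\end{defi}

By default, $\mu$ is some probability on the initial states. Subtracting cycles one at a time writes any edgeflow as a $0$-flow plus an acyclic edgeflow.

\begin{fact}[{\citealp[Theorem 2 and Proposition 2]{brunswic24}}]\label{fact}
Let \eqref{eq:fm} hold for finite measures $\mu,\rho$. Consider the chain that stops at $s$ with weight $\rho(s)$ and takes a move $e$ out of $s$ with weight $F(e)$. Started from the measure $\mu$, it has terminal measure $\rho$, and it uses each move $e$ at most $F(e)$ times in expectation.
\end{fact}

\paragraph{Models}
The environment is accessed through a \emph{simulator}. Queried on a state, it returns the reward, whether the state is initial, and the labels of the outgoing moves. Queried on a move, it returns the state reached.

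\begin{defi}[Size]
A rational-valued function has size $M$ if a deterministic program of at most $M$ bits, with access to the simulator, evaluates it in at most $M$ steps. A flow has size $M$ if $F$, $\mu$ and $\rho$ do. A policy has size $M$ if its transition and stopping probabilities do.
\end{defi}

We always take $M$ to be at least the length of the simulator's answers. The program may depend on the environment in any way, so it may be the outcome of unlimited training. A finite-precision neural network has size polynomial in its number of weights and their precision.

\begin{defi}[Sampler]
A sampler of cost $M$ is a program of at most $M$ bits that runs for at most $M$ steps, with access to the simulator and to coins of any rational bias. It either fails or outputs a path from an initial state, all of whose moves it has queried. Its flow $J(e)$ is the expected number of occurrences of $e$ in that path. Its error is the total variation distance between $\rho$ and the law of the endpoint, failure being an extra symbol.
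\end{defi}

A sampler may look ahead, plan and remember. Its expected path length is $|J|$. A policy with a cut-off length is a special case. Our lower bounds count only bits and simulator queries, and allow unlimited computation.

\section{Cycles That Cannot Be Removed}\label{sec:sep}

\subsection{The Environment}

Let $N=2^n$, $V=\{1,\dots,N\}$ and $E=V\times\{0,\dots,d-1\}$. Let $f:E\to V$ be exactly $d$-to-one. The environment $G_f$ has two states for each $v\in V$:
\begin{itemize}
\item an \emph{entry}, which is initial and has the single move $(v,0)$;
\item a \emph{junction}, which has the moves $(v,1),\dots,(v,d-1)$.
\end{itemize}
The move $e$ leads to the junction $f(e)$. The target $\rho$ is uniform on the junctions.

For every $f$, the constant edgeflow $F\equiv1/N$ is a flow from the uniform law on the entries to $\rho$. Its mass is $d$. At a junction, its policy chooses uniformly among stopping and the $d-1$ moves, and its backward policy is uniform too. Thus a model with no parameters has zero loss and samples exactly.

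\subsection{An Exponential Separation}

\begin{theo}\label{th:sep}
For every $\delta\in(0,1)$ there are $d\in\mathbb N$ and $\eps,\kappa>0$ such that a uniformly random $d$-to-one map $f$ has the following properties, with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] There is an acyclic flow $F^*\le F$ to $\rho$ of mass at most $\delta d$.
\item[(b)] For every sampler on $G_f$ of cost at most $\kappa2^{n/2}$ and error at most $\eps$, the flow of the sampler has a $0$-subflow of mass at least $(1-\delta)d$.
\end{enumerate}
\end{theo}

Take $\delta=1/100$. Deleting the cycles of $F$ would make sampling a hundred times faster, yet no accurate sampler of subexponential cost saves more than one percent. No choice of loss or regularizer can change this. Adding a step counter to the state, as suggested by \citet{li23}, makes the graph acyclic. The resulting policy is still a sampler on $G_f$, so its paths remain as long.

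For policies the error can be pushed close to $1$. Call a policy \emph{acyclic} if the moves it takes with positive probability contain no cycle.

\begin{cor}\label{cor:amp}
For large $n$ there is an environment of bounded degree, with states of $O(n^2)$ bits, that has a flow of size $\poly(n)$ and mass $O(n^2)$. In it, every acyclic policy of size $2^{n/5}$, cut off after $2^{n/5}$ moves, has error at least $1-2^{-n}$.
\end{cor}

\subsection{The Backward Policy Is Forced}

An acyclic flow must treat the $d$ moves entering a junction unequally while keeping their total correct. A forward simulator gives these moves no way to coordinate, because finding two of them means finding a collision of $f$. They therefore behave like independent, identically distributed variables, and their total can be reliably correct only if each carries its equal share.

To state this, define the \emph{deficit} of a sub-probability $q$ on a finite set $X$ at level $\beta$ by
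\[
\df_\beta(q)=\sum_{x\in X}\big(\beta/|X|-q(x)\big)^+ .
\]
An \emph{$M$-query selector} is a randomized algorithm that makes at most $M$ queries to $f$ and outputs either a queried move or nothing. Let $p$ be the sub-probability law of its output, and let $f_*p(v)=\sum_{e\in f^{-1}(v)}p(e)$.

\begin{lemma}\label{lem:key}
For $d\ge2$ and $\beta,\eta\in(0,1]$ there are $\eta',\kappa>0$ with the following property. Let $M\le\kappa\sqrt N$, and fix a family of at most $2^{M+1}$ $M$-query selectors. With probability tending to $1$ over $f$, every selector in the family satisfies
\[
\df_\beta(f_*p)\le\eta'\quad\Longrightarrow\quad\df_\beta(p)\le\eta .
\]
\end{lemma}

Applied repeatedly from the end of a path, the lemma shows that the flow of any cheap accurate sampler contains almost all of $F$.

\section{Cycles That Can Be Removed}

In this section $T,T_0,C,W$ and $1/\eps$ are positive integers.

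\subsection{Listing Parents}\label{sec:parents}

\begin{theo}\label{th:tree}
Suppose that the simulator also lists the moves entering a state. Let $F$ be a flow of size $M$ and mass at most $T$, whose initial law can be drawn at cost $M$. Then there is a sampler of cost $\poly(M,T,1/\eps)$ and error at most $\eps$ whose flow is acyclic and has mass at most $T+1$.
\end{theo}

This sampler first chooses its destination and then follows a fixed tree rooted at $s_0$. It has to remember the destination, so it is not a GFlowNet policy.

\subsection{Reversible Moves}\label{sec:rev}

An environment is \emph{reversible} if each move $u\to v$ comes with a move $v\to u$. The hypergrid and the Cayley graph of $\mathfrak S_{20}$ used by \citet{brunswic24} are reversible. Here we merge parallel moves and discard loops.

Let $c\ge0$ be weights on unordered pairs of adjacent states. For $\psi:S^*\to\mathbb R$ put
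\[
D(\psi)=\sum_{\{u,v\}}c(u,v)\big(\psi(v)-\psi(u)\big)^2,
\qquad
J^\psi(u\to v)=c(u,v)\big(\psi(v)-\psi(u)\big)^+ .
\]
The edgeflow $J^\psi$ is acyclic, because $\psi$ increases strictly along its support. Its flow-matching defect is $\xi=\mu+J^\psi_\inn-J^\psi_\out-\rho$. Following \citet{brunswic25}, its policy starts from $\mu$, moves with weights $J^\psi$, and stops with weight $\rho+\xi^+$.

\begin{theo}\label{th:rev}
In a reversible environment, let the probabilities $\mu,\rho$ and the weights $c$ have size $M$. Assume that $\sum_{\{u,v\}}c(u,v)\le C$ and
\begin{equation}\label{eq:energy}
\langle\rho-\mu,\psi\rangle^2\le W\,D(\psi)\quad\text{for all }\psi .
\end{equation}
With $\lambda=\eps^2/(4CW)$ and $w(v)=\mu(v)+\rho(v)+\sum_uc(u,v)$, define
\[
\mathcal L(\psi)=D(\psi)-2\langle\rho-\mu,\psi\rangle+\lambda\sum_vw(v)\psi(v)^2 .
\]
\begin{enumerate}
\item[(a)] If $\mathcal L(\psi)\le\min\mathcal L+\eps^2/(16C)$, then $\|\xi\|_1\le\eps$. The policy of $J^\psi$ has error at most $\eps$ and makes at most $\sqrt{CW}+\eps$ moves in expectation.
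\item[(b)] Some such $\psi$ has size $\poly(M,C,W,1/\eps)$. Hence so do $J^\psi$ and its policy.
\end{enumerate}
\end{theo}

\begin{cor}\label{cor:rev}
In a reversible environment, let $F$ be a flow from $\mu$ to $\rho$ of size $M$ and mass at most $T$. Suppose that some flow $F^*\le F$ from $\mu$ to $\rho$, of any size, has mass at most $T_0\le T$. Then there is an acyclic policy started from $\mu$, of size $\poly(M,T,1/\eps)$ and error at most $\eps$, that makes at most $\sqrt{TT_0}+\eps$ moves in expectation.
\end{cor}

One may always take $F^*=F$. If $F$ wastes most of its mass in cycles, the new flow is also much shorter.

\begin{example}[A loss that removes cycles]
Corollary~\ref{cor:rev} uses $c(u,v)=F(u\to v)+F(v\to u)$. Suppose that $F$ counts the expected moves of its own trajectories $s_1,\dots,s_\tau$. By telescoping, up to an additive constant,
\[
\mathcal L(\psi)=\E\Big[\sum_{t<\tau}\big(\psi(s_{t+1})-\psi(s_t)-1\big)^2+2\lambda\sum_{t\le\tau}\psi(s_t)^2\Big].
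\]
So one fits, by ridge regression, a function of the state that gains one unit per move.
\end{example}

The weights need not come from a flow. They may come from MCMC, which \citet{brunswic24} hoped to replace.

\begin{cor}\label{cor:mcmc}
In a reversible environment, let $\pi_0=\mu,\dots,\pi_\ell=\rho$ be positive probabilities with $\chi^2(\pi_{j+1}\|\pi_j)\le1$. For $j<\ell$, let $P_j$ be a $\pi_j$-reversible chain that follows moves or stays put, with relaxation time at most $T$. If all $\pi_j$ and $P_j$ have size $M$, there is an acyclic policy started from $\mu$, of size $\poly(M,\ell,T,1/\eps)$ and error at most $\eps$, that makes at most $\ell\sqrt T+\eps$ moves in expectation.
\end{cor}

\section{Conclusion and Discussion}

A $0$-flow does not change the sampled distribution, but it can make a flow exponentially easier to compute. Cycles in a trained model may therefore be forced by its size. With reversible moves they are never forced, up to a polynomial overhead and a small error.

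\subsection{Related Works}

The decomposition and regularization results of \citet{brunswic24} and the minimal flows of \citet{morozov25,morozov26} concern unrestricted edgeflows. \citet{brunswic25} and \citet{brunswic26} prove universality and bound the sampling error by the flow-matching defect. The latter also gives rates of training. To our knowledge, the sizes of cyclic and acyclic models have not been compared before.

Lemma~\ref{lem:key} is close in spirit to the obstacles to isolating a single witness found by \citet{dell}. Lower bounds for programs that depend on a random oracle go back to \citet{yao}; see also \citet{unruh}. Theorem~\ref{th:tree} is a local, derandomized use of the cycle popping of \citet{wilson}.

Theorem~\ref{th:rev} combines classical electrical flows \citep{lyons} with the local solution of Laplacian systems by random walks \citep{andoni}. The ridge term lets it work without a bound on the spectral gap of $c$. Projecting a transport onto gradients also underlies the rectified flows of \citet{liu}. Square-root gains in the number of steps are known for lifted Markov chains \citep{chen}, which enlarge the state space.

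\subsection{Limitations}

First, one entry of Table~\ref{tab} is unresolved. We do not know whether memoryless policies need cycles when parents can be listed but moves cannot be undone. Theorem~\ref{th:tree} also changes the initial law, whereas Theorem~\ref{th:rev} keeps it.

Second, the lower bounds concern black-box environments and are not circuit lower bounds for an explicit graph. The constants $\eps$ and $\kappa$ in Theorem~\ref{th:sep} are very small.

Finally, the upper bounds show that small acyclic models exist. They do not show that gradient descent on a given network finds them. Their square-root gains count moves in the environment, and each move costs polynomially more computation.

\appendix
\section{Extra Theoretical Results}\label{app:extra}

Corollary~\ref{cor:rev} allows a small flow-matching defect. Without it, cycles give an exponential advantage even with reversible moves.

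\begin{prop}\label{prop:exact}
There is $\kappa>0$ such that, for large $n$, some reversible environment of degree $2$ with $2^{3n+1}$ states has the following properties. It has a flow from the uniform law $\mu$ to $\rho$ of size $\poly(n)$ and mass $3/4$. Every acyclic flow from $\mu$ to $\rho$ has size greater than $\kappa2^n$.
\end{prop}

\section{Proofs}\label{app:proofs}

We use one concentration inequality \citep{maurey}. Let $Y$ be a function of a uniform permutation of $k$ elements that changes by at most $2$ under any transposition. Exposing the values one at a time gives a martingale with increments at most $2$ in absolute value, so Azuma's inequality yields
\begin{equation}\label{eq:conc}
\P(|Y-\E Y|\ge t)\le2\exp\big(-t^2/(8k)\big).
\end{equation}
This applies to a uniform $d$-to-one map onto a set $V'$, which is the first coordinate of a uniform bijection onto $V'\times\{1,\dots,d\}$.

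\subsection{Proof of Lemma~\ref{lem:key}}

Set
\[
\alpha=\frac\eta3,\quad\theta=\beta-2\alpha,\quad\gamma=\frac1{10}\Big(\frac\alpha4\Big)^d,\quad\eta'=\frac{\alpha\gamma}{10},\quad\kappa=\min\Big(\frac{\gamma^2}{8d},\frac{\alpha\gamma}{60}\Big).
\]
Let $m=\lceil\sqrt N\rceil$. Then $M\le\kappa m$, and $m^2\le2N$ for large $N$. Draw a uniform $m$-subset $V'\subset V$ independently of $f$, and put $E'=f^{-1}(V')$. Let $\mathcal G$ consist of $V'$, $E'$ and the values of $f$ outside $E'$. Given $\mathcal G$, the restriction $f:E'\to V'$ is a uniform $d$-to-one map.

\paragraph{Step 1: quantities that do not depend on this restriction.}
Fix a selector. For distinct $e,e'\in E'$ and $v\in V'$, define the following probabilities over its coins.
\begin{itemize}
\item $h(e)$: its first query in $E'$ is $e$.
\item $a(e,v)$: its first query in $E'$ is $e$ and, when $e$ is answered by $v$, it outputs $e$ without querying any other element of $E'$.
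\item $b(e,v,e')$: its first query in $E'$ is $e$ and, when $e$ is answered by $v$, its next query in $E'\setminus\{e\}$ is $e'$.
\end{itemize}
These numbers are determined by $\mathcal G$. They satisfy $\sum_{e'}b(e,v,e')\le h(e)$ and $a(e,f(e))\le p(e)$. Put $H=\sum_eh(e)$.

Call $e\in E'$ \emph{light} if $dN\,a(e,f(e))\le\theta$. Let $B(v)$ be the sum of $b(e,v,e')$ over ordered pairs of distinct $e,e'\in f^{-1}(v)$. Consider the counts
\begin{align*}
Y_1&=\#\{e\in E':e\text{ is light}\},\\
Y_2&=\#\{v\in V':\text{all }d\text{ elements of }f^{-1}(v)\text{ are light}\},\\
Y_3&=\#\{v\in V':N B(v)\ge\alpha/2\}.
\end{align*}

\paragraph{Step 2: conditional means and concentration.}
Let $x_v$ be the fraction of $e\in E'$ with $dN\,a(e,v)\le\theta$, and let $x$ be the average of $x_v$ over $V'$. Given $\mathcal G$, the fibre $f^{-1}(v)$ is a uniform $d$-subset of $E'$. Drawing its elements with replacement instead changes any probability by at most $d/m$. By Jensen's inequality,
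\begin{equation}\label{eq:means}
\E[Y_1\mid\mathcal G]=dmx,\qquad
\E[Y_2\mid\mathcal G]\ge\sum_vx_v^d-d\ge mx^d-d .
\end{equation}
Two given moves are both sent to a given $v$ with probability $\frac1m\cdot\frac{d-1}{dm-1}\le m^{-2}$. Hence $\E[\sum_vB(v)\mid\mathcal G]\le H/m$, and
\begin{equation}\label{eq:mean3}
\E[Y_3\mid\mathcal G]\le\frac{2NH}{\alpha m}.
\end{equation}

Let $\mathcal T$ be the event that, for every selector in the family, each $Y_i$ is within $\gamma m$ of its conditional mean. Exchanging two values of $f$ on $E'$ changes each $Y_i$ by at most $2$. By \eqref{eq:conc},
\begin{equation}\label{eq:typ}
\P(\mathcal T^c)\le6\cdot2^{\kappa m+1}\exp\big(-\gamma^2m/(8d)\big)\longrightarrow0 .
\end{equation}

\paragraph{Step 3: a violation is visible on $V'$.}
Now fix an $f$ for which some selector has $\df_\beta(f_*p)\le\eta'$ and $\df_\beta(p)>3\alpha$, and fix that selector. In this step only $V'$ is random.

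The deficit $\df_\beta(p)$ is the average over $E$ of $(\beta-dNp(e))^+$. So at least a fraction $\alpha$ of all moves satisfy $dNp(e)\le\theta$. Those that lie in $E'$ are light. Their number has mean at least $\alpha dm$ and variance at most $d^2m$. By Chebyshev's inequality, $Y_1\ge\alpha dm/2$ with probability at least $9/10$ for large $N$.

For $v\in V'$, let $K(v)$ be the probability that the selector outputs an element of $f^{-1}(v)$ and queries an element of $E'\setminus f^{-1}(v)$. Put
\[
Y_4=\#\{v\in V':Nf_*p(v)\le\beta-\alpha\},\qquad
Y_5=\#\{v\in V':NK(v)\ge\alpha/2\}.
\]
Since $\df_\beta(f_*p)\le\eta'$, we have $\E Y_4\le m\eta'/\alpha$.

A run of the selector receives at most $M$ answers, and the run is independent of $V'$. A given junction lies in $V'$ with probability $m/N$, and two distinct ones do with probability at most $(m/N)^2$. Therefore
\[
\E H\le\frac{Mm}N,\qquad\E\sum_{v\in V'}K(v)\le\frac{Mm^2}{N^2},\qquad\E Y_5\le\frac{4M}\alpha .
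\]
By Markov's inequality, with probability at least $6/10$ we have all of
\begin{equation}\label{eq:visible}
Y_1\ge\frac{\alpha dm}2,\qquad Y_4\le\gamma m,\qquad H\le\frac{10Mm}N,\qquad Y_5\le\frac{40M}\alpha .
\end{equation}

\paragraph{Step 4: \eqref{eq:visible} is incompatible with $\mathcal T$.}
Suppose that both hold. By \eqref{eq:means}, $x\ge\alpha/2-\gamma\ge\alpha/4$, and so $Y_2\ge9\gamma m-d$. By \eqref{eq:mean3}, $Y_3\le20M/\alpha+\gamma m$.

Consider a run whose output lies in $f^{-1}(v)$, where $v\in V'$. There are three cases: the output is its only query in $E'$; it queries an element of $E'\setminus f^{-1}(v)$; or its first two distinct queries in $E'$ both lie in $f^{-1}(v)$. Thus
\[
f_*p(v)\le\sum_{e\in f^{-1}(v)}a(e,v)+K(v)+B(v).
\]
If $v$ is counted by $Y_2$ but by neither $Y_3$ nor $Y_5$, this gives $Nf_*p(v)\le\theta+\alpha=\beta-\alpha$, so $v$ is counted by $Y_4$. Hence
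\[
9\gamma m-d\le Y_2\le Y_3+Y_4+Y_5\le2\gamma m+60M/\alpha\le3\gamma m ,
\]
which is false for large $N$.

So the probability that $f$ admits a violating selector is at most $\frac{10}6\P(\mathcal T^c)$. This tends to $0$ by \eqref{eq:typ}. \qed

\subsection{Proof of Theorem~\ref{th:sep}}

Let $r\ge\max(32,5/\delta)$ be a power of $2$, and let $d=r^3$.

\paragraph{Step 1: few moves stay inside blocks.}
Fix a partition of the junctions into $r$ equal blocks. The number of moves that start and end in the same block has mean $(d-1)N/r$. By \eqref{eq:conc}, it exceeds $2dN/r$ with probability at most $2e^{-rN/8}$. There are at most $r^N$ partitions, and $\ln r<r/8$. So, with probability tending to $1$, the bound $2dN/r$ holds for all of them. Assume that it does.

\paragraph{Step 2: anything close to $F$ is mostly cyclic.}
Let $0\le F'\le F$ with $|F-F'|\le1$. Write $F'=F_0+A$, where $F_0$ is a $0$-flow and $A$ is acyclic. Order the states topologically for $A$, with the entries first, and cut the junctions into $r$ equal consecutive blocks.

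No mass of $A$ enters an initial segment of this order. The mass of $A$ leaving it therefore equals the net outflow of $F'$ from it. This is at most $2$, since the net outflow of $F$ from any set is at most $1$.

A move in the support of $A$ either stays inside a block or leaves one of the $r$ initial segments that end just before a block. Since $A\le1/N$, we obtain
\[
|A|\le2r+\frac{2d}r\le\frac{4d}r,\qquad|F_0|\ge d-1-\frac{4d}r\ge(1-\delta)d .
\]
Taking $F'=F$ proves (a).

\paragraph{Step 3: a cheap sampler contains almost all of $F$.}
Put $\beta_j=(1-1/d)^{j-1}$, so that $\sum_{j\ge1}\beta_j=d$. Choose $\ell$ with $\sum_{j>\ell}\beta_j\le1/2$, and set $\eta_\ell=1/(2\ell)$. For $j=\ell,\dots,1$, apply Lemma~\ref{lem:key} to $(\beta_j,\eta_j)$ and set $\eta_{j-1}=\min(\eta_j,\eta')$. Let $\eps=\eta_0$, let $\kappa$ be the least of the $\ell$ constants obtained, and let $M=\lfloor\kappa\sqrt N\rfloor$.

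Fix $j\le\ell$. Every program of at most $M$ bits defines a selector: allow it $M$ queries, and return the $j$-th last move of its output, provided that this move exists and was queried. This family has at most $2^{M+1}$ members and does not depend on $f$. With probability tending to $1$, the conclusion of the lemma holds for all $\ell$ families. Assume that it does.

Take a sampler of cost $M$ and error at most $\eps$, with flow $J$. Let $p_j$ be the sub-probability law of its $j$-th last move. The error bound gives $\df_1(f_*p_1)\le\eta_0$.

The $(j+1)$-th last move enters the junction $u$ exactly when the $j$-th last move leaves $u$. Hence $f_*p_{j+1}(u)=\sum_{i=1}^{d-1}p_j(u,i)$, and
\[
\df_{\beta_{j+1}}(f_*p_{j+1})\le\sum_u\sum_{i=1}^{d-1}\Big(\frac{\beta_j}{dN}-p_j(u,i)\Big)^+\le\df_{\beta_j}(p_j).
\]
By induction, $\df_{\beta_j}(p_j)\le\eta_j\le1/(2\ell)$ for all $j\le\ell$. Since $J\ge\sum_{j\le\ell}p_j$ and $F=\sum_{j\ge1}\beta_j/(dN)$, we get
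\[
|(F-J)^+|\le\sum_{j\le\ell}\df_{\beta_j}(p_j)+\sum_{j>\ell}\beta_j\le1 .
\]
Step 2 with $F'=\min(F,J)$ proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:amp}}

Take $f$ and $\eps$ from Theorem~\ref{th:sep} with $\delta=1/2$. Choose $k=O(n)$ with $(1-\eps^2)^{k/2}\le2^{-n}$. For each sequence $z\in V^j$ with $0\le j<k$, take a copy of $G_f$, preceded by a binary tree whose leaves are its entries. The only initial state is the root for the empty sequence. If $j<k-1$, the junction $v$ of copy $z$ has an extra move to the root of copy $(z,v)$. The target is uniform on the $N^k$ junctions of the last level.

Split the flow equally in the trees, and use $N^{-j}F$ on the copies at level $j$, with $N^{-j-1}$ on their extra moves. This is a flow of size $\poly(n)$ and mass $O(kn)$.

Take an acyclic policy of size $2^{n/5}$ and a copy $z$ that it can reach. Run it from the root of that copy for at most $2^{n/5}$ moves. Count it as a success if it takes an extra move or, on the last level, stops at a junction. This is a sampler on $G_f$ with $2^{n/5}+O(n^2)$ bits, $O(2^{2n/5})$ queries and an acyclic flow.

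By Theorem~\ref{th:sep}, its error exceeds $\eps$. Two laws at total variation distance $t$ have Hellinger affinity at most $\sqrt{1-t^2}$. So its sub-probability output law $q_z$ satisfies $\sum_v\sqrt{q_z(v)/N}\le\sqrt{1-\eps^2}$.

By the Markov property, the overall output law $q$ satisfies $q(v_1,\dots,v_k)\le\prod_jq_{(v_1,\dots,v_{j-1})}(v_j)$. Summing over $v_k,\dots,v_1$ in turn gives
\[
1-\text{error}=\sum\min(q,\rho)\le\sum\sqrt{q\rho}\le(1-\eps^2)^{k/2}\le2^{-n}.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{th:tree}}

Give the edge $s_0\to v$ the weight $\mu(v)$. Let $U$ be the set of states reachable from $s_0$ along edges of positive weight. Summing \eqref{eq:fm} over $S^*\setminus U$ shows that $\rho(U)=1$ and that no move of positive flow enters $U$ from outside.

The \emph{backward chain} on $U$ follows an incoming edge, chosen proportionally to its weight, until it reaches $s_0$. Apply Fact~\ref{fact} to the reversed flow. Started from $x\sim\rho$, the backward chain crosses at most $T$ moves in expectation.

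\paragraph{One tree for all destinations.}
Give each $v\in U$ an infinite stack of incoming edges. To \emph{pop a cycle} is to remove top entries that form a cycle. \citet{wilson} proved that if one order of popping terminates, then all orders do, and they leave on top the same tree rooted at $s_0$.

Consider the backward walk from $x$ that uses the $i$-th entry of a stack at its $i$-th visit to that state. Erasing its loops is the beginning of a popping order, and the remaining path to $s_0$ is never popped afterwards. So the loop erasures for all starting points $x$ are paths of that one tree.

Put $L=4T(T+1)/\eps$. Below depth $L$, fill each stack with copies of the edge prescribed by some fixed tree on $U\cup\{s_0\}$ rooted at $s_0$. Every popped cycle then uses one of the finitely many entries of depth at most $L$, so popping terminates.

Call $x$ \emph{good} if its walk reaches $s_0$ after reading at most $L$ entries in total. In that case let $\gamma_x$ be the loop erasure, read forward, and let $|\gamma_x|$ be its number of moves. Deciding goodness and computing $\gamma_x$ use only entries of depth at most $L$.

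\paragraph{A short description of the stacks.}
Draw a uniform polynomial of degree less than $L$ over $\mathbb F_{2^b}$. Evaluate it at an encoding of $(v,i)$, and convert the value into the $i$-th entry at $v$ by inverting the distribution function of the backward chain. Any $L$ of these values are independent and uniform, and each conversion has total variation error $O(M2^{-b})$. The first $L$ steps of the walk are therefore within $\zeta=O(LM2^{-b})$ of those of the backward chain. Define
\[
\Psi=\sum_{x\text{ good}}\rho(x)|\gamma_x|+\frac{2(T+1)}\eps\,\rho(\text{not good}).
\]
By Markov's inequality,
\[
\E\Psi\le T+L\zeta+\frac{2(T+1)}\eps\Big(\frac TL+\zeta\Big),
\]
which is at most $T+1$ for some $b=O(M+\log L)$. Store in the program a polynomial with $\Psi\le T+1$.

The sampler internally runs the forward chain of $F$ for at most $2T/\eps$ moves. If the chain stops at a good $x$, the sampler outputs $\gamma_x$, and otherwise it fails. By Fact~\ref{fact}, its endpoint law is at most $\rho$ on every state. It fails with probability at most $\eps/2+\eps/2$. Its flow lies on a tree and has mass at most $\Psi$. \qed

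\subsection{Proof of Theorem~\ref{th:rev}}

States with $w=0$ play no role, so we discard them. Note that $\sum w\le4C$. Write $\|\psi\|_w^2=\sum w\psi^2$ and
\[
\Delta\psi(v)=\sum_uc(u,v)\big(\psi(v)-\psi(u)\big)=J^\psi_\inn(v)-J^\psi_\out(v).
\]
The quadratic $\mathcal L$ has a unique minimizer $\phi$, and
\begin{equation}\label{eq:phi}
\Delta\phi+\lambda w\phi=\rho-\mu,\qquad
\mathcal L(\phi+\chi)-\mathcal L(\phi)=D(\chi)+\lambda\|\chi\|_w^2 .
\end{equation}

\paragraph{Part (a).}
Pair the first identity with $\phi$ and use \eqref{eq:energy}. This gives $D(\phi)+\lambda\|\phi\|_w^2\le\sqrt{WD(\phi)}$. Hence $D(\phi)\le W$ and $\lambda\|\phi\|_w^2\le W/4$. By Cauchy--Schwarz,
\[
|J^\phi|\le\sqrt{CW},\qquad\|\lambda w\phi\|_1\le\sqrt{4C\lambda}\,\sqrt{W/4}=\eps/2 .
\]
Let $\chi=\psi-\phi$. By \eqref{eq:phi}, $D(\chi)\le\eps^2/(16C)$, so
\[
\sum_{\{u,v\}}c(u,v)|\chi(v)-\chi(u)|\le\sqrt{CD(\chi)}\le\eps/4 .
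\]
Thus $|J^\psi|\le\sqrt{CW}+\eps$ and $\|\Delta\chi\|_1\le\eps/2$. The defect is $\xi=\Delta\chi-\lambda w\phi$, so $\|\xi\|_1\le\eps$.

Now $J^\psi$ is an exact flow from $\mu+\xi^-$ to $\rho+\xi^+$. Start its chain from the smaller measure $\mu$. By Fact~\ref{fact} and linearity, it makes at most $|J^\psi|$ moves in expectation, and its terminal law $q$ satisfies $q\le\rho+\xi^+$. Its error is $\sum(q-\rho)^+\le\eps$.

\paragraph{Part (b).}
The matrix $P=I-w^{-1}\Delta$ is stochastic: from $v$ it moves to $u$ with probability $c(u,v)/w(v)$, and otherwise stays. The function $g=(\rho-\mu)/w$ satisfies $|g|\le1$. By \eqref{eq:phi},
\[
\phi(v)=\E_v\sum_{t\ge0}(1+\lambda)^{-t-1}g(X_t),
\]
where $(X_t)$ is the $P$-chain. The sum is at most $1/\lambda$ in absolute value.

Let $\psi(v)$ be the average of this sum over $k$ independent walks from $v$, truncated after $L$ steps, with $b$ random bits per step. Use the same $kLb$ bits for every starting point $v$. The bias is at most $\big((1+\lambda)^{-L}+O(LM2^{-b})\big)/\lambda$, and the variance is at most $1/(k\lambda^2)$. So $k,L,b$ polynomial in $M,C,W,1/\eps$ give
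\[
\E\big(\psi(v)-\phi(v)\big)^2\le\eps^2/(192C^2)\quad\text{for every }v .
\]
Some choice of the bits therefore has $\|\psi-\phi\|_w^2\le\eps^2/(48C)$. Store these bits in the program. Then $\psi$ is a deterministic rational-valued function of polynomial size. Since $D(\chi)\le2\|\chi\|_w^2$ and $\lambda\le1$, equation \eqref{eq:phi} bounds its excess loss by $\eps^2/(16C)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:rev} and~\ref{cor:mcmc}}

For Corollary~\ref{cor:rev}, take $c(u,v)=F(u\to v)+F(v\to u)$ and $C=T$. By \eqref{eq:fm} for $F^*$, Cauchy--Schwarz and $F^*\le F$,
\[
\langle\rho-\mu,\psi\rangle^2=\Big(\sum_{u\to v}F^*(u\to v)\big(\psi(v)-\psi(u)\big)\Big)^2\le T_0D(\psi).
\]
Theorem~\ref{th:rev} applies with $W=T_0$.

For Corollary~\ref{cor:mcmc}, let $c_j(u,v)=\pi_j(u)P_j(u,v)$, with associated form $D_j$. Take $c=\sum_jc_j$ and $C=\ell$. The $\chi^2$ bound and the Poincar\'e inequality give
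\[
\langle\pi_{j+1}-\pi_j,\psi\rangle^2\le\mathrm{Var}_{\pi_j}(\psi)\le TD_j(\psi).
\]
Summing over $j$ with Cauchy--Schwarz gives \eqref{eq:energy} with $W=\ell T$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $K=2^n$ and $L=4^n$. The states are the triples $(i,a,t)\in\{1,\dots,K\}\times\{1,2\}\times\mathbb Z_L$, and all are initial. Let $z\in\{0,1\}^{K\times L}$ have at most one $1$ in each row. Define a permutation by
\[
\sigma(i,a,t)=\begin{cases}(i,a,t+1)&\text{if }z_{it}=0,\\(i,3-a,t+1)&\text{if }z_{it}=1.\end{cases}
\]
The moves are $\sigma$ and $\sigma^{-1}$. Write $a(s)$ for the second coordinate of $s$. In units of $1/(4KL)$, set
\[
\mu(s)=2,\qquad F(s\to\sigma s)=a(s),\qquad\rho(s)=2+a(\sigma^{-1}s)-a(s),
\]
with no flow on the reverse moves. This is a flow of size $\poly(n)$ and mass $3/4$.

Let $J$ be an acyclic flow from $\mu$ to $\rho$, and put $j(s)=J(s\to\sigma s)-J(\sigma s\to s)$. By \eqref{eq:fm}, $j-a$ is constant on each orbit of $\sigma$.
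\begin{itemize}
\item If row $i$ of $z$ is zero, its states form two orbits, and $j$ is constant on each. Acyclicity forces $j=0$ on both.
\item Otherwise its states form one orbit, and $j(i,2,0)-j(i,1,0)=1$.
\end{itemize}
So a program of size $M$ for $J$ determines which rows are zero, using $q=O(KM)$ probes of $z$. If $M\le\kappa2^n$ with $\kappa$ small, then $q\le L$ and $M\le K/2$.

Choose the rows independently. Each is zero with probability $1/2$, and otherwise has its $1$ at a uniform position. A decision tree of depth $q$ has at most $\binom qk$ leaves at which exactly $k$ ones have been found. The probability of reaching a given such leaf and classifying all rows correctly is at most $(2L)^{-k}2^{-(K-k)}$. The tree therefore succeeds with probability at most $2^{-K}(1+1/L)^q<3\cdot2^{-K}$. There are at most $2^{K/2+1}$ programs, so for large $n$ some $z$ defeats all of them. \qed

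\end{document}
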